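# Spurious Functional Connectivity from Learned Components: A Sharp Threshold and a New Null Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Connectivity between brain regions can be tested by summarizing each region into components and taking the largest correlation between components of different regions. The Gumbel theory for this test treats the components as observed variables, although they are learned from the same $n$ scans. We determine how many components may be learned before this matters. For two independent regions with comparable numbers $q_1,q_2$ of orthogonal components, the threshold is $q_1q_2=2n\log n$. Below it, the Gumbel limit holds for every extraction rule that ignores the order of the scans. Above it, the test based on kurtosis independent component analysis (ICA) by deflation has type I error tending to one, even if the ICA model is correct. We find the limiting size throughout the critical window and a new null distribution beyond it. We also obtain the sharp threshold for networks with polynomially many regions, and a corrected critical value.

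## 1. Introduction

A region-level brain network records which anatomic regions have dependent signals. Since one summary per region can miss such dependence, Xie and Kang (2016) proposed to keep many components, obtained by principal component analysis (PCA) or by ICA. They connect two regions when the largest correlation between their components exceeds a Gumbel critical value.

Their theory lets the number of components grow and assumes that the component vectors are independent across scans. Learned components do not satisfy this assumption, because their loadings depend on every scan. One might expect this to be harmless, since each region is processed without access to any other.

In this article, we ask whether separate learning can make independent regions appear connected. It can, and there is a sharp dimension at which this begins. With $q$ components per region, kurtosis maximization produces unit vectors with one entry of size about $(q/n)^{1/2}$. Spikes from two regions fall on the same scan by chance, as in the birthday problem. Such a coincidence adds about $q/n$ to a correlation whose critical value is about $(4\log q/n)^{1/2}$. We show that no orthogonal extraction rule fails at an earlier threshold, and we compute the null distribution that these coincidences produce.

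The Gumbel limit for the largest sample correlation goes back to Jiang (2004). Shao and Zhou (2014) found necessary and sufficient moment conditions. Large entries sharing an observation matter there too, but they come from the tails of the data. For two random vectors, Wang, Liu and Feng (2024) developed rank-based tests. Fan and Jiang (2019) and Heiny et al. (2026) obtained non-Gumbel limits under population correlation. These results concern observed variables. Jiang (2005) treated the largest entry of a uniformly random orthogonal matrix, where the basis is not chosen by optimization.

Spikes caused by overlearning in ICA were described by Hyvärinen, Särelä and Vigário (1999) and Särelä and Vigário (2003). The closest theorem is that of Auddy and Yuan (2023, Theorem 2.2), who proved that the sample kurtosis maximizer is inconsistent when $n\ll q^2$. Inconsistency does not settle our question: the test remains valid for $\sqrt n\ll q\ll\sqrt{n\log n}$. We need the spike heights of about $\sqrt n$ successive components to second order, together with a bound for every orthonormal basis. To our knowledge, these estimates and the resulting threshold and limit law are new.

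Section 2 gives the model and Section 3 the procedures. Section 4 states the results and Section 5 discusses their scope. Proofs are in the appendices.

## 2. Model and Hypotheses

There are $p$ regions and $n$ scans. As in Xie and Kang (2016), temporal dependence is assumed to have been removed. In region $s$, dimension reduction retains a $q_s$-dimensional space $\mathcal V_s\subset\mathbb R^n$ of centered time courses.

An *extraction rule* uses the data of that region to choose an orthonormal basis $U_s=(u_{s,1},\ldots,u_{s,q_s})$ of $\mathcal V_s$. Normalized PCA scores are of this form. So is the output of any ICA method that whitens the data and then rotates them. The sample correlations are
$$\hat\rho_{st,ij}=\langle u_{s,i},u_{t,j}\rangle .$$
We work under the hypothesis that the regions are mutually independent, so every reported connection is false.

## 3. Testing Procedures

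### 3.1 The Gumbel Tests

Put
$$R_{st}=\sqrt n\max_{i,j}|\hat\rho_{st,ij}|,\qquad T_{st}=R_{st}^2-2\log(q_sq_t)+\log\log(q_sq_t).$$
Let $y_\alpha$ be the $(1-\alpha)$-quantile of $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$. Test I of Xie and Kang rejects when $T_{st}>y_\alpha$. To control the family-wise error rate (FWER), they connect $s$ and $t$ when
$$T_{st}>2\log\{p(p-1)/2\}+y_\alpha. \tag{1}$$

Their Test II first regresses each component on the others in its region, by the Lasso or the Dantzig selector. For orthogonal components both estimators are zero. The two tests then coincide, and our results apply to both.

### 3.2 Kurtosis ICA

Write $|v|_r$ for the $\ell_r$ norm. Kurtosis ICA by deflation (Delfosse and Loubaton, 1995; Hyvärinen and Oja, 1997) extracts the components one at a time. In the version considered here, $u_j$ maximizes $|u|_4$ among unit vectors in $\mathcal V_s$ orthogonal to $u_1,\ldots,u_{j-1}$.

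We need less than exact maximization. Let $H_j$ be the projection onto the subspace available at step $j$, and let $\mathbf e_k$ be the $k$-th coordinate vector. Call a rule *greedy* if, at each step,
$$|u_j|_4\ge \frac{|H_j\mathbf e_k|_4}{|H_j\mathbf e_k|_2}\quad\text{for some }k\text{ maximizing }(H_j)_{kk}. \tag{2}$$
Exact deflation is greedy. So is any ascent method started from $H_j\mathbf e_k/|H_j\mathbf e_k|_2$.

### 3.3 A Corrected Critical Value

Let $G$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Define
$$\Psi(z)=2\,\mathsf E(G-z)_+^2=2\{(1+z^2)\bar\Phi(z)-z\phi(z)\},\qquad \lambda_{st}=(q_sq_t/n)^{1/2}.$$
For positive thresholds $x_{st}$, put
$$\mu=\sum_{s<t}2q_sq_t\bar\Phi(x_{st}),\qquad \nu=\sum_{s<t}\Psi(x_{st}-\lambda_{st}).$$
The first sum counts ordinary Gaussian exceedances. The second will count exceedances caused by coinciding spikes. For a greedy rule, we propose to connect $s$ and $t$ when $R_{st}>x$, where the common threshold $x$ is the unique solution of
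$$\mu+\nu=\log\{1/(1-\alpha)\}. \tag{3}$$

## 4. Theory

Let $q_0=\max_sq_s$. Limits are taken as $n\to\infty$, and $c,C$ denote positive constants that may change between lines. We use three conditions.

**(C1)** We have $q_0\to\infty$, $\min_sq_s\ge cq_0$, $q_0\le n^\gamma$ and $2\le p\le n^{C_0}$, for constants $\gamma<3/5$ and $C_0$.

**(C2)** The space $\mathcal V_s$ is distributed as the span of the centered columns of an $n\times q_s$ matrix $Z_s$. The rows of $Z_s$ are identically distributed. Its entries are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms.

Condition (C2) holds in the noiseless ICA model with sub-Gaussian sources and any mixing matrix of full column rank. It also holds when $\mathcal V_s$ is spanned by the leading $q_s$ principal component scores of Gaussian voxels, with any spatial covariance of rank at least $q_s$. Indeed, that span is uniformly distributed among centered subspaces, by rotational invariance. Rank deficiency of the centered $Z_s$ has negligible probability and is ignored.

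**(C3)** The matrices $U_1,\ldots,U_p$ are independent, and the law of each is invariant under row permutations.

Under the null hypothesis, (C3) holds for any rule that ignores the scan labels, with ties and signs resolved at random. The rule need not be stable or consistent.

### 4.1 Asymptotic Properties for Arbitrary Rules

**Theorem 1.** *Suppose that (C1)–(C3) hold. For every extraction rule, uniformly over positive thresholds,*
$$e^{-\mu}(1-C\nu)-o(1)\le \mathsf P(R_{st}\le x_{st}\text{ for all }s<t)\le e^{-\mu}+o(1).$$

Thus learning has no asymptotic effect when $\nu\to0$.

### 4.2 Asymptotic Properties for Kurtosis ICA

For greedy rules the effect can be computed exactly.

**Theorem 2.** *Suppose that (C1)–(C3) hold and every region uses a greedy rule. Uniformly over positive thresholds,*
$$\mathsf P(R_{st}\le x_{st}\text{ for all }s<t)=e^{-\mu-\nu}+o(1).$$
*In particular, the FWER of procedure (3) tends to $\alpha$.*

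Together, the theorems give the phase transition for two regions.

**Corollary 1.** *Suppose that (C1)–(C3) hold with $p=2$, and put $z_n=(2\log n)^{1/2}-(q_1q_2/n)^{1/2}$.*

*(a) If $z_n\to+\infty$, then $T_{12}$ converges in distribution to $F$ for every rule.*

*(b) If $z_n\to z\in\mathbb R$, the size of Test I with greedy rules tends to $1-(1-\alpha)e^{-\Psi(z)}$.*

*(c) If $z_n\to-\infty$, that size tends to one, and for greedy rules*
$$\mathsf P\{R_{12}-(q_1q_2/n)^{1/2}\le z\}\to\exp\{-2\,\mathsf E(G-z)_+^2\},\qquad z\in\mathbb R.$$

At nominal level $0.05$, the limiting sizes for $z=2,1,0,-1$ are $0.061$, $0.183$, $0.651$ and $0.980$. The value $z=0$ corresponds to $q_1q_2=2n\log n$. None of these limits depends on the source distributions.

Extracting all components at once does not change the order of the threshold.

**Proposition 1.** *Suppose that (C1)–(C3) hold with $p=2$, and that $U_s$ maximizes $\sum_i|u_{s,i}|_4^4$ over orthonormal bases of $\mathcal V_s$. If $q_1q_2\ge40n\log n$, the size of Test I tends to one.*

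### 4.3 Asymptotic Properties for Multiple Testing

More regions give more chances for spikes to coincide. The adjustment in (1) does not fully compensate for this.

**Corollary 2.** *Suppose that (C1)–(C3) hold, all $q_s$ equal $q$, and $\log p/\log n\to\beta$. Put $c_\beta=\sqrt{2+4\beta}-2\sqrt\beta$.*

*(a) If $\limsup q/\sqrt{n\log n}<c_\beta$, procedure (1) has FWER at most $\alpha+o(1)$ for every rule.*

*(b) If $\liminf q/\sqrt{n\log n}>c_\beta$, its FWER tends to one for greedy rules.*

## 5. Discussion

The failure is caused by the choice of basis. For unrotated principal components of Gaussian voxels, each $\hat\rho_{st,ij}^2$ has exactly the $\mathrm{Beta}(1/2,(n-2)/2)$ law. A union bound then keeps the size below $\log\{1/(1-\alpha)\}+o(1)$. Our results therefore contradict neither the theorems of Xie and Kang, which assume independent rows, nor their data analysis, which uses PCA. They show that ICA cannot be substituted freely.

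Theorem 1 covers all orthogonal ICA methods that ignore scan labels. Theorem 2 requires (2), which we have not established for random initializations or other contrasts. The exact constant in Proposition 1 is also left open. All results are asymptotic and concern the complete null hypothesis.

## Appendix A. Proof of Main Theorems

We may assume $\gamma>1/2$. Put
$$L=\log n,\qquad \lambda=\max(1,q_0/\sqrt n),\qquad \eta=\lambda^{1/2}n^{-1/4},\qquad \omega=(\lambda\sqrt L)^{-1}.$$
By (C1), $\lambda^{10}L^C/n\to0$ for every $C$. When only one region is involved, we drop $s$ and write $h=q/n$. The restriction of a vector $v$ to a set $A$ of scans is $v_A$.

We need three lemmas, which are proved in Appendix B. In the first two, the conclusions hold for all regions simultaneously with probability $1-o(1)$, and $c_0>0$ is any fixed constant.

**Lemma 1.** *For every unit $v\in\mathcal V$ and nonempty $A$,*
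$$|v_A|_2\le(1+C\eta)n^{-1/2}\Big\{\sqrt q+C\sqrt{|A|\log(en/|A|)}\Big\}. \tag{4}$$
*If $\lambda\ge c_0\sqrt L$, then also*
$$|v|_\infty^2\le(1+C\eta)h,\qquad |v|_4^4\le h|v|_\infty^2+C\omega h^2. \tag{5}$$

Choose an entry of $u_i$ of largest absolute value and call it the *spike*. Denote its scan by $k_i$ and its *height* by $a_i=|u_i|_\infty^2/h$. Let $a_{(1)}\ge\cdots\ge a_{(q)}$ be the ordered heights. Under (5), each row of $U$ has squared norm at most $(1+C\eta)h$. Hence the heights of spikes sharing a scan sum to at most $1+C\eta$.

**Lemma 2.** *Suppose that $\lambda\ge c_0\sqrt L$.*

*(a) Every orthonormal basis of $\mathcal V$ satisfies $a_{(j)}\le1-cj/q+C\eta$ for all $j$.*

*(b) For a greedy basis and fixed $K$, uniformly in $j\le K\sqrt n$,*
$$a_{(j)}=1-j/q+o(j/q+\omega).$$

By (C3), independent uniform permutations of the rows of the $U_s$ do not change their joint law. We may therefore regard the $U_s$ as fixed matrices satisfying these lemmas, with rows so permuted. All estimates below are uniform over such matrices.

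Call an entry *large* if its absolute value exceeds $\tau=(\lambda\sqrt n)^{-1/2}L^{-3}$. Since $n\tau^2/L\to\infty$, (4) shows that a column has at most $b=C\lambda^2L^6$ large entries. Let $u^\sharp$ retain only the large entries of $u$. For $\sigma=(s,t,i,j)$ with $s<t$, put
$$m_\sigma=\sqrt n\,\langle u_{s,i}^\sharp,u_{t,j}^\sharp\rangle,\qquad x_\sigma=x_{st}.$$
Applying (4) with $|A|\le b$ gives
$$|m_\sigma|\le\sqrt n\,|u_{s,i}^\sharp|_2|u_{t,j}^\sharp|_2\le\lambda_{st}+1/L. \tag{6}$$

**Lemma 3.** *Let the $G_\sigma$ be independent standard normals, independent of the permutations. Uniformly in the thresholds,*
$$\mathsf P(R_{st}\le x_{st}\text{ for all }s<t)=\mathsf P(|G_\sigma+m_\sigma|\le x_\sigma\text{ for all }\sigma)+o(1).$$

### Proof of Theorems 1 and 2

**Step 1: reductions.** Since $\mathsf P(|G+m|\le x)\le\mathsf P(|G|\le x)$, Lemma 3 gives the upper bound in Theorem 1.

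For the other claims we argue along subsequences. They follow at once if $\mu\to\infty$. The lower bound in Theorem 1 needs proof only when $\nu\le1$. For Theorem 2, the case $\nu\to\infty$ follows from the bounded case by raising all thresholds until $\nu$ equals an arbitrarily large constant. So assume $\mu+\nu=O(1)$.

Then $z_{st}=x_{st}-\lambda_{st}\ge-C$. For $z\ge-C$, put $\zeta=1+z_+$. The normal hazard rate is increasing and lies between $c\zeta$ and $\zeta$ at $z$. Therefore, for $w\ge0$,
$$\bar\Phi(z+w)\le e^{-c\zeta w}\bar\Phi(z),\qquad \bar\Phi(z-w)\le e^{\zeta w}\bar\Phi(z), \tag{7}$$
and
$$\Psi(z)=4\int_0^\infty\!\!\int_0^\infty\bar\Phi(z+w+w')\,dw\,dw'\asymp\bar\Phi(z)/\zeta^2. \tag{8}$$

Say that $\sigma$ *exceeds* if $|G_\sigma+m_\sigma|>x_\sigma$. There are polynomially many indices. By (6), for a large constant $C_1$, pairs with $z_{st}>C_1\sqrt L$ contribute $o(1)$ to $\mu$, to $\nu$ and to the expected number of exceedances. We discard them. For the remaining pairs, $\zeta_{st}=1+(z_{st})_+\le C\sqrt L$.

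Let $\mathcal C$ be the set of indices whose two columns have large entries on a common scan. Then $\mathsf P(\sigma\in\mathcal C)\le b^2/n\to0$, and $m_\sigma=0$ outside $\mathcal C$. Also $\max_\sigma\bar\Phi(x_\sigma)\le C\mu/q_0^2\to0$. Hence
$$\prod_{\sigma\notin\mathcal C}\{1-2\bar\Phi(x_\sigma)\}=e^{-\mu}+o_P(1).$$
The probability in the theorems is thus $e^{-\mu}\Pi+o(1)$, where $\Pi$ is the probability that no index in $\mathcal C$ exceeds.

**Step 2: small dimensions.** Take $c_0=1/\{4(C_1+1)\}$ and suppose $\lambda\le c_0\sqrt L$. By (7), $\bar\Phi(x_{st}-\lambda-1)\le n^{1/3}\bar\Phi(x_{st})$. So $1-\Pi\le\mu b^2n^{-2/3}\to0$. Moreover,
$$\nu\le C\mu\max_{s<t}\frac{\exp\{(1+x_{st})\lambda_{st}\}}{q_sq_t}+o(1)\to0, \tag{9}$$
because the numerator is bounded if $q_0\le n^{1/3}$ and is at most $n^{1/3}$ otherwise. Both theorems hold in this case. From now on, $\lambda\ge c_0\sqrt L$.

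**Step 3: only spikes matter.** Two columns have large entries on two or more common scans with probability at most $Cb^4/n^2$. By (6)–(8), the expected number of exceedances of this kind is at most
$$C\sum_{s<t}q_0^2b^4n^{-2}\bar\Phi(z_{st})\le C\lambda^{10}L^{25}\nu/n\to0.$$

Suppose instead that there is exactly one common scan, and that one of the two entries there is not a spike. Its square is at most half of the corresponding $|u^\sharp|_2^2$. Thus $|m_\sigma|\le(\lambda_{st}+1/L)/\sqrt2$. Such exceedances have expected number at most
$$C\sum_{s<t}q_0^2b^2n^{-1}e^{-c\lambda}\bar\Phi(z_{st})\le C\lambda^6L^{13}e^{-c\lambda}\nu\to0.$$

Order the components in each region by decreasing height. Let $m_\sigma^*=\pm\lambda_{st}(a_{s,i}a_{t,j})^{1/2}$ be $\sqrt n$ times the product of the two spikes. If both spikes are large, define
$$I_\sigma=1\{k_{s,i}=k_{t,j}\}\,1\{|G_\sigma+m_\sigma^*|>x_\sigma\},$$
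and otherwise put $I_\sigma=0$. The first estimate of this step also applies with $m_\sigma^*$ in place of $m_\sigma$. Consequently,
$$\Pi=\mathsf P\Big(\sum_\sigma I_\sigma=0\Big)+o(1).$$

Two spikes coincide with probability $1/n$. Lemma 2(a), the inequality $\sqrt{aa'}\le(a+a')/2$ and (7) give
$$\mathsf EI_\sigma\le Cn^{-1}\bar\Phi(z_{st})\exp\{-c\zeta_{st}(i+j)/\sqrt n\}. \tag{10}$$
Summing and using (8) yields $\sum_\sigma\mathsf EI_\sigma\le C\nu$. This proves Theorem 1.

**Step 4: the mean for greedy rules.** Fix $K$, and let $\mathcal E$ contain the indices with $i,j\le K\sqrt n/\zeta_{st}$. By (10), the other indices have total mean at most $Ce^{-cK}\nu$, with constants independent of $K$.

For $\sigma\in\mathcal E$, Lemma 2(b) shows that both spikes are large and that
$$|m_\sigma^*|=\lambda_{st}-\frac{\lambda_{st}}{2q_s}\,i-\frac{\lambda_{st}}{2q_t}\,j+o(1/\zeta_{st}).$$
Here we used $\lambda\omega=L^{-1/2}\le C/\zeta_{st}$. The opposite normal tail is negligible by (7). So, uniformly on $\mathcal E$,
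$$\mathsf EI_\sigma=\frac{1+o(1)}n\,\bar\Phi\Big(z_{st}+\frac{\lambda_{st}}{2q_s}\,i+\frac{\lambda_{st}}{2q_t}\,j\Big).$$
The two mesh widths have product $1/(4n)$. Over one cell, $\bar\Phi$ changes by a factor $1+o(1)$. Comparison with the integral in (8) gives
$$\sum_{\sigma\in\mathcal E}\mathsf EI_\sigma=\nu+O(e^{-cK})+o(1). \tag{11}$$

**Step 5: Poisson approximation.** In each region, the $\lfloor K\sqrt n\rfloor$ highest spikes have heights $1-o(1)$ and hence occupy distinct scans. These scans form a uniform sample without replacement. Generate it from independent uniform draws $k'_{s,i}$, replacing any draw already in use by a uniformly chosen unused scan. Each draw is replaced with probability at most $K/\sqrt n$.

Define $I'_\sigma$ using the original draws. Independence between regions gives
$$\mathsf P(I_\sigma\ne I'_\sigma)\le4Kn^{-1/2}\,\mathsf EI_\sigma .$$
So the two families agree on $\mathcal E$ with probability $1-o(1)$.

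The $I'_\sigma$ have the same means as the $I_\sigma$ and are pairwise independent. Each is independent of the family of all indicators that share no component with it. Write $\sigma'\sim\sigma$ if the indices share a component. Theorem 1 of Arratia, Goldstein and Gordon (1989) then gives
$$\Big|\mathsf P\Big(\sum_{\mathcal E}I'_\sigma=0\Big)-\exp\Big(-\sum_{\mathcal E}\mathsf EI_\sigma\Big)\Big|\le2\sum_{\sigma}\sum_{\sigma'\sim\sigma}\mathsf EI_\sigma\,\mathsf EI_{\sigma'}.$$
By (8) and (10), $\sum_{\sigma'\sim\sigma}\mathsf EI_{\sigma'}\le C\nu\sqrt{L/n}$, so the right side tends to zero. Using (11) and then letting $K\to\infty$, we obtain $\Pi=e^{-\nu}+o(1)$. This proves Theorem 2. ∎

### Proof of Corollary 1

The event $T_{12}\le y$ corresponds to $x^2=2\log(q_1q_2)-\log\log(q_1q_2)+y$. Mills' ratio gives $e^{-\mu}\to F(y)$.

If $1\le\lambda_{12}\le L$, then $x=\sqrt{2L}+o(1)$, so $x-\lambda_{12}=z_n+o(1)$. If $\lambda_{12}<1$, both $x-\lambda_{12}$ and $z_n$ tend to $+\infty$. If $\lambda_{12}>L$, both tend to $-\infty$. The theorems now give (a), (b) and the size in (c).

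For the limit law, take $x=\lambda_{12}+z$. Then $\nu=\Psi(z)$. Also $\mu=2n\lambda_{12}^2\bar\Phi(\lambda_{12}+z)\to0$, since $\lambda_{12}-\sqrt{2L}\to\infty$. ∎

### Proof of Corollary 2

Let $M=p(p-1)/2$, and let $x$ be the threshold for $R_{st}$ defined by (1). Mills' ratio gives
$$\mu\sim\Big\{\frac{\log q^2}{\log(Mq^2)}\Big\}^{1/2}\log\frac1{1-\alpha}.$$
It suffices to show that $\nu=M\Psi(x-q/\sqrt n)$ tends to zero in (a) and to infinity in (b).

If $q\le\sqrt n$, then $z_{st}\ge-1$ and (9) applies. If $q>L\sqrt n$, then $x-q/\sqrt n\to-\infty$. Between these ranges, $x=\{\sqrt{2+4\beta}+o(1)\}\sqrt L$. For some $\epsilon>0$, the quantity $x-q/\sqrt n$ is then at least $(2\sqrt\beta+\epsilon)\sqrt L$ in (a), and at most $(2\sqrt\beta-\epsilon)\sqrt L$ in (b). The claims follow from $M=n^{2\beta+o(1)}$, from $\Psi(y\sqrt L)=n^{-y^2/2+o(1)}$ for $y>0$, and from $\Psi(-\infty)=\infty$. ∎

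### Proof of Proposition 1

A greedy basis satisfies $|u_j|_4^4\ge\max_k(H_j)_{kk}^2\ge\{(q-j+1)/n\}^2$. The maximal objective is therefore at least $qh^2/3$. By (5), the average height in a maximizing basis is at least $1/3-o(1)$. Since no height exceeds $1+o(1)$, at least $q/10$ heights are at least $1/4$. At most four of these spikes share a scan.

Fix $K$, and select $\lfloor K\sqrt n\rfloor$ such spikes on distinct scans in each region. The two sets of scans are disjoint with probability at most $e^{-K^2}+o(1)$. The probability that some pair of selected columns has large entries on two common scans is at most $CK^2b^4/n\to0$. Outside these events, some $|m_\sigma|$ is at least $\lambda_{12}/4\ge\sqrt{2.5L}$.

The critical value for $R_{12}$ is at most $\sqrt{2.4L}$ for large $n$, because $q_1q_2\le n^{6/5}$. Apply Lemma 3 and let $K\to\infty$. ∎

## Appendix B. Proof of Lemmas

We use the following known results.

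**(F1)** (Vershynin, 2018, Theorems 4.6.1 and 6.3.2.) Let $Z$ be an $\ell\times\ell'$ matrix with independent standardized entries of bounded sub-Gaussian norm. With probability at least $1-2e^{-y^2}$, every unit $g$ satisfies $\big||Zg|_2-\sqrt\ell\big|\le C(\sqrt{\ell'}+y)$. For a vector $\xi$ with such entries and a fixed orthogonal projection $Q$, we have $\big||Q\xi|_2-\sqrt{\operatorname{rank}Q}\big|\le Cy$ with the same probability.

**(F2)** (Bernstein's inequality for permutations; Bercu, Delyon and Rio, 2015, Chapter 4.) Let $v,w\in\mathbb R^{\ell}$ with $n/2\le\ell\le n$, and let $\varpi$ be a uniform permutation. For fixed $D$, with probability $1-O(n^{-D})$,
$$\Big|\sum_kv_{\varpi(k)}w_k-\frac1\ell\sum_kv_k\sum_kw_k\Big|\le C_D\big\{\sqrt{L/n}\,|v|_2|w|_2+L|v|_\infty|w|_\infty\big\}.$$

**(F3)** (A special case of Fang and Koike, 2021, Theorem 1.2.) Let $(W,W+J)$ be an exchangeable pair in $\mathbb R^N$, $N\ge3$, with $\mathsf E(J\mid W)=-\Lambda W$ for a scalar $\Lambda>0$ and with $|J|_\infty\le\delta$. Let $\Delta$ be the expected largest absolute entry of $(2\Lambda)^{-1}\mathsf E(JJ^{\mathsf T}\mid W)-I$. For $y\ge\delta^2\log N$, the probabilities of any rectangle under $W$ and under $\mathrm N(0,I)$ differ by at most
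$$C\big\{\Delta(1\vee|\log y|)\log N+\delta^2(1+\Delta)y^{-1}\log^2N+\sqrt y\log N\big\}.$$

**(F4)** (Nazarov's inequality; see Fang and Koike, 2021, Lemma 2.1.) Moving each face of a rectangle by at most $\epsilon$ changes its $\mathrm N(0,I_N)$ probability by at most $C\epsilon\sqrt{\log N}$.

Each concentration estimate below fails with probability $O(n^{-D})$, with $D$ as large as required. This permits union bounds over regions, scans and components.

### Proof of Lemma 1

Let $\xi_k$ be the rows of $Z$, with sample mean $\bar\xi$ and sample covariance $\hat\Sigma$ (with divisor $n$). Put $\hat Z=(Z-\mathbf 1\bar\xi^{\mathsf T})\hat\Sigma^{-1/2}$. The unit vectors in $\mathcal V$ are $n^{-1/2}\hat Zg$ with $|g|_2=1$.

By (F1), $\|\hat\Sigma-I\|_2+|\bar\xi|_2\le C\eta$. Let $Z_A$ consist of the rows in $A$. Apply (F1) to $Z_A^{\mathsf T}$ with $y^2=C|A|\log(en/|A|)$, and take a union bound over $A$. This gives
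$$\|Z_A\|_2\le\sqrt q+C\sqrt{|A|\log(en/|A|)}.$$
Centering adds at most $\sqrt{|A|}$, so (4) follows.

Now suppose $\lambda\ge c_0\sqrt L$. Then
$$\sqrt{L/q}\le C\eta,\qquad \lambda^{-2}\le C\omega,\qquad \eta+\sqrt L\,q^{-1/3}=o(\omega).$$
Taking $|A|=1$ in (4) gives the first part of (5).

For the second part, we use the standard split into largest and remaining coordinates, as in Adamczak et al. (2010). Let $j_0=\lceil q^{1/3}\rceil$. By (4), the $j_0$ largest squared entries sum to at most $h\{1+o(\omega)\}$. The $j$-th largest squared entry is at most $C\{q/j+\log(en/j)\}/n$. The remaining fourth powers therefore sum to at most $C(h^2/j_0+1/n)\le C\omega h^2$. ∎

### Proof of Lemma 2

Let $\hat\xi_k$ be the rows of $\hat Z$. By (F1),
$$|\hat\xi_k-\xi_k|_2+\big||\xi_k|_2-\sqrt q\big|\le C\eta\sqrt q. \tag{12}$$
Write $u_i=n^{-1/2}\hat Zg_i$, where the $g_i$ are orthonormal, and choose signs so that the spikes are positive. Put $\Delta_i=\xi_{k_i}-\sqrt q\,g_i$. Then (12) gives
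$$|\Delta_i|_2^2=q\{2(1-\sqrt{a_i})+O(\eta)\}. \tag{13}$$

**An overlap inequality.** The next bound expresses that random rows cannot be too close to an orthogonal system.

For a set $A$, let $Q_A$ project onto the right singular vectors of $Z_A$ with singular values at least $\sqrt q/2$. Condition on $Z_A$, apply (F1) to the entries of $Z_{A'}$, and take a union bound. For all disjoint $A,A'$,
$$\|Z_{A'}Q_A\|_F\ge(|A'|\operatorname{rank}Q_A)^{1/2}-C\{(|A|+|A'|)L\}^{1/2}.$$

Take any $\ell_1+\ell_2$ components with spikes on distinct scans, and number them from one. Let $A$ contain the first $\ell_1$ scans and $A'$ the others. Let $P$ project onto the span of $g_1,\ldots,g_{\ell_1}$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so
$$\operatorname{rank}Q_A\ge\ell_1-\frac4q\sum_{i\le\ell_1}|\Delta_i|_2^2.$$
Let $Y$ have rows $\sqrt q\,g_i^{\mathsf T}$ for $i>\ell_1$. Since $YP=0$ and $Q_A\preceq(4/q)Z_A^{\mathsf T}Z_A$,
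$$\|YQ_A\|_F\le\sqrt q\,\|(I-P)Q_A\|_F\le2\|Z_A(I-P)\|_F.$$
The rows of $Z_{A'}-Y$ are the $\Delta_i^{\mathsf T}$ with $i>\ell_1$. Combining these facts,
$$\begin{aligned}
\Big\{\ell_2\Big(\ell_1-\frac4q\sum_{i\le\ell_1}|\Delta_i|_2^2\Big)_+\Big\}^{1/2}
\le{}&\Big(\sum_{i>\ell_1}|\Delta_i|_2^2\Big)^{1/2}+2\Big(\sum_{i\le\ell_1}|(I-P)\xi_{k_i}|_2^2\Big)^{1/2}\\
&+C\sqrt{(\ell_1+\ell_2)L}.
\end{aligned} \tag{14}$$

**Part (a).** We know that $a_{(1)}\le1+C\eta$. The claim is thus immediate if $j=1$ or $a_{(j)}\le0.99$. Otherwise the $j$ highest spikes occupy distinct scans. By (13), they satisfy $|\Delta_i|_2^2\le q\theta^2$, where $\theta^2=2(1-a_{(j)})_++C\eta\le0.03$.

Apply (14) with $\ell_1=\lfloor j/2\rfloor$ and $\ell_2=j-\ell_1$. For $i\le\ell_1$ we have $|(I-P)\xi_{k_i}|_2\le|\Delta_i|_2$. Hence $cj\le3\theta\sqrt{jq}+C\sqrt{jL}$, which gives $j/q\le C(1-a_{(j)})_++C\eta$. Together with $a_{(j)}\le1+C\eta$, this proves (a).

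**Part (b).** Number the components in their order of extraction. Put
$$d_j=h^{-1}\max_k(H_j)_{kk},\qquad r_j=j/q+\omega.$$
The sequence $d_j$ is nonincreasing, and $a_i\le d_j$ for $i\ge j$. The trace of $H_j$ and (5) give $1-j/q\le d_j\le1+C\eta$. For $j\le K\sqrt n$, we have $r_j\le C/\lambda$. Constants may now depend on $K$.

*The entries outside a spike.* Let $w_k=\xi_k/|\xi_k|_2$. Given $\xi_k$, the variables $\langle\xi_l,w_k\rangle$, $l\ne k$, are independent and sub-Gaussian. Their fourth moment is $3+O(|w_k|_\infty^2)=3+O(L/q)$. By the Marcinkiewicz–Zygmund inequality of a high fixed order, their empirical fourth moment is $3+o(1)$, simultaneously for all $k$.

By (5), every $v\in\mathcal V$ satisfies $|v|_4\le C\sqrt\lambda\,n^{-1/4}|v|_2$. Centering and whitening therefore change $n^{-1/2}Zw_k$ by at most $C\eta\sqrt\lambda\,n^{-1/4}=o(n^{-1/4})$ in $\ell_4$ norm.

Suppose that a unit vector $v=n^{-1/2}\hat Zg$ has $v_k^2\ge h(1-Cr_j)$. By (12), $|g-w_k|_2^2\le Cr_j$ after a change of sign. The triangle inequality in $\ell_4$ now gives
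$$\sum_{l\ne k}v_l^4=n^{-1}\big\{3+o(1)+O(\sqrt{\lambda r_j})\big\}. \tag{15}$$

*Each spike nearly attains $d_j$.* The normalized comparison vector in (2) has an entry with square $hd_j$. Thus (2) and (5) imply $a_j\ge d_j^2-C\omega\ge1-Cr_j$. We may apply (15) to both vectors in (2), obtaining
$$0\le d_j-a_j\le\lambda^{-2}\{o(1)+C\sqrt{\lambda r_j}\}=o(r_j). \tag{16}$$
The last equality uses $r_j\ge c\lambda^{-2}$. It follows that $d_j-o(r_j)\le a_{(j)}\le d_j$. It remains to prove $d_j\le1-j/q+o(r_j)$.

*The decay of $d_j$.* Fix $\epsilon\in(0,1/2)$. If $j/q\le\epsilon r_j$, then $d_j\le1+C\eta\le1-j/q+2\epsilon r_j$. Otherwise $j\ge\epsilon q\omega\to\infty$. In that case, apply (14) to the first $j$ components, with $\ell_2=\lceil\epsilon j\rceil$ and $\ell_1=j-\ell_2$.

These spikes have heights $1-o(1)$, so their scans are distinct and $|\Delta_i|_2^2=o(q)$. By (13), (16) and monotonicity,
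$$|\Delta_i|_2^2\le q\{1-d_j+o(r_j)\},\qquad i\le j.$$
For $i\le\ell_1$, the squared entries of the later components on scan $k_i$ sum to at most $h(d_i-a_i)$. Hence
$$|(I-P)\xi_{k_i}|_2^2\le2q(d_i-a_i)+C\eta^2q=o(qr_j).$$
Divide (14) by $\sqrt{\ell_2q}$ and use $L/q=o(r_j)$. This gives
$$\{1-o(1)\}\sqrt{(1-\epsilon)j/q}\le\sqrt{1-d_j+o(r_j)}+o(\sqrt{r_j}).$$
Thus $d_j\le1-j/q+\epsilon r_j+o(r_j)$. Since $\epsilon$ is arbitrary, (b) follows. ∎

### Proof of Lemma 3

**Decomposition.** Let $B_s$ be the set of scans on which $U_s$ has a large entry, and put $n_s=n-|B_s|$. By (C1), $|B_s|\le q_0b\le n^{4/5}$. By (4), any column restricted to a set of this size has norm at most $n^{-1/11}$.

Define $\tilde U_s$ by setting the rows in $B_s$ to zero and centering the remaining rows. Write $U_s=U_s^\sharp+U_s^\circ+\tilde U_s$, which defines $U_s^\circ$. This decomposition commutes with row permutations and has the following properties.

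- The entries of $U_s^\circ$ and $\tilde U_s$ are at most $2\tau$ in absolute value. Those of all three matrices are at most $C\eta$.
- The columns of $U_s^\sharp$ and $U_s^\circ$ have norm $O(n^{-1/11})$.
- The columns of $\tilde U_s$ sum to zero. Those of $U_s^\sharp$ and $U_s^\circ$ have opposite sums, of absolute value at most $\sqrt b$.

Put $W_\sigma=\sqrt n\langle\tilde u_{s,i},\tilde u_{t,j}\rangle$. Expand $\hat\rho_\sigma$ into nine terms, and apply (F2) to the seven not represented by $m_\sigma$ or $W_\sigma$. With probability $1-o(1)$,
$$\max_\sigma|\sqrt n\hat\rho_\sigma-m_\sigma-W_\sigma|\le C\big(b/\sqrt n+\sqrt L\,n^{-1/11}+\sqrt nL\tau\eta\big)\le CL^{-2}. \tag{17}$$
Also, with probability $1-O(n^{-D})$, the Gram matrix of all columns of $\tilde U_1,\ldots,\tilde U_p$ is entrywise within $O(n^{-1/11})$ of the identity. Within a region this follows from the second property. Between regions it follows from (F2).

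**An exchangeable pair.** Let $\mathcal G$ record the position of every row containing a large entry. The $m_\sigma$ are $\mathcal G$-measurable. Given $\mathcal G$, the other rows are independently and uniformly permuted within the sets $B_s^c$.

Put $\kappa=1/\sum_sn_s$. Choose each triple $(s,k,l)$ with $k,l\in B_s^c$ with probability $\kappa/n_s$, and swap those two rows of $\tilde U_s$. If $J$ is the change in $W$, then $(W,W+J)$ is conditionally exchangeable.

Suppose that $\sigma$ pairs a column $u$ of $\tilde U_s$ with a column $v$ from another region. Then
$$J_\sigma=-\sqrt n\,(u_k-u_l)(v_k-v_l),\qquad |J_\sigma|\le16\sqrt n\,\tau^2\le16L^{-6}.$$
Since $u$ is centered on $B_s^c$, summing over $k,l$ gives $-2n_sW_\sigma$. Each index involves two regions. Hence $\mathsf E(J\mid W,\mathcal G)=-4\kappa W$.

**The conditional covariance.** Let $\Theta=(8\kappa)^{-1}\mathsf E(JJ^{\mathsf T}\mid\text{all permutations})$. Only regions common to $\sigma$ and $\sigma'$ contribute to $\Theta_{\sigma\sigma'}$.

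Fix such a region $s$. Let $(u,v)$ and $(u',v')$ be the two pairs of columns, with $u,u'$ in region $s$. Restrict $v,v'$ to $B_s^c$ and center them there. This leaves $J$ unchanged, moves them by $O(n^{-1/11})$ in norm, and keeps their entries at most $4\tau$ in absolute value. Expanding the product, the contribution of $s$ is
$$\frac n4\sum_ku_ku'_kv_kv'_k+\frac n{4n_s}\big\{\langle u,u'\rangle\langle v,v'\rangle+\langle u,v\rangle\langle u',v'\rangle+\langle u,v'\rangle\langle u',v\rangle\big\}.$$
Apply (F2) to the vectors $(u_ku'_k)$ and $(v_kv'_k)$, given $\mathcal G$ and the other regions. It yields
$$n\sum_ku_ku'_kv_kv'_k=\frac n{n_s}\langle u,u'\rangle\langle v,v'\rangle+O(\sqrt{nL}\,\tau^2+nL\tau^4).$$
By the Gram matrix estimate, the contribution of $s$ is therefore $\frac121\{\sigma=\sigma'\}+O(L^{-5})$. This holds for all $\sigma,\sigma'$ outside an event of probability $O(n^{-D})$. The entries of $\Theta$ are always $O(n)$, so
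$$\mathsf E\max_{\sigma,\sigma'}\big|\Theta_{\sigma\sigma'}-1\{\sigma=\sigma'\}\big|=O(L^{-5}).$$

Apply (F3) given $\mathcal G$, with $\delta=16L^{-6}$ and $y=L^{-4}$. Jensen's inequality gives $\mathsf E\Delta=O(L^{-5})$. Since $\log N=O(L)$, the expected approximation error over rectangles tends to zero. Given $\mathcal G$, the constraints $|W_\sigma+m_\sigma|\le x_\sigma\pm CL^{-2}$ define rectangles. The lemma now follows from (17) and (F4). ∎
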